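# The Query Complexity of Robust and Partial Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for semi-discrete optimal transport (OT) often access the continuous distribution through an oracle that returns the mass of a simplex. Under the squared Euclidean cost, a number of queries logarithmic in $1/\varepsilon$ gives accuracy $\varepsilon$ when all mass is transported. We ask how many queries are needed when some mass may be discarded. For robust and partial OT in $\mathbb{R}^d$ with a fixed number of sites, we show that, up to logarithmic factors, the answer is $\varepsilon^{-(d-1)/2}$ for deterministic algorithms and $\varepsilon^{-2(d-1)/(d+3)}$ for randomized algorithms. The lower bounds use only two sites. They hold for exact oracles when $d\in\{2,3\}$, and in every dimension for oracles with polylogarithmically many bits of precision, which is all that our algorithms need. In particular, a recently stated $\log(1/\varepsilon)$ bound for robust OT requires a stronger oracle than the one it assumes.

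## 1 Introduction

Let $\mu$ be a continuous distribution in $\mathbb{R}^d$, and let $\nu$ be a distribution on a set $B$ of $n$ sites. Moving a unit of mass from $x$ to $b$ costs $c(x,b)=\|x-b\|^2$. Two variants of OT protect against outliers by leaving mass behind. The *$\alpha$-partial* problem asks for the cheapest way to move mass $\alpha$, and the *$\lambda$-robust* problem charges $\lambda$ for each unit that is not moved.

An optimal complete plan is described by a Laguerre diagram, whose cells are polyhedra. It is therefore natural to access $\mu$ by asking for the masses of simplices. In the two variants, each cell is also intersected with a ball [3]. We ask whether simplex queries can compensate for this curvature. The answer is not immediate, since an algorithm may choose overlapping simplices adaptively and combine the answers in any way.

**Related Work.** Agarwal, Raghvendra, Shirzadian and Yao [1, 2] compute complete plans with additive error $\varepsilon$ in $n^{O(d)}\log(1/\varepsilon)$ time on a bounded domain. For the squared Euclidean cost, simplex queries suffice. They later extended cost scaling to the robust and partial problems and stated the same bound with a triangle oracle [3, Theorem 4.4]. That algorithm, however, measures regions with curved boundaries. Integration over such regions is also a concern in fluid simulation [12]. Stochastic gradient methods avoid it, at a cost of order $\varepsilon^{-2}$ samples [8]. Driemel *et al.* [6] study the estimation of discrete OT costs from orthogonal range counts.

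The closest work in method is that of Cornelissen, Apers and Gribling [5], who obtain the same two exponents for estimating the volume of a convex body from membership queries. We follow their broad scheme: approximate by a polytope and sample the remainder, and for the lower bound, hide bits in Dudley's spherical caps [7]. A membership query inspects one of the $N$ caps. A single facet of a simplex can cut about $N^{(d-2)/(d-1)}$ of them, so our lower bound needs a different construction.

**Our Results.** Fix $d\ge2$ and put
$$\beta_{\rm det}=\frac{d-1}{2},\qquad \beta_{\rm rand}=\frac{2(d-1)}{d+3}.$$

First, we prove that an exact oracle must be queried $\varepsilon^{-\Omega(1)}$ times, even for two sites (Theorem 2.3). In the plane, the bounds are $\Omega(\varepsilon^{-1/2})$ for deterministic algorithms and $\Omega(\varepsilon^{-2/5})$ for randomized ones. Discarding mass thus makes high accuracy exponentially more expensive, and [3, Theorem 4.4] cannot hold with the oracle as stated. This does not affect that algorithm when the oracle can measure curved regions, as is assumed in [1].

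Second, we obtain the exponents $\beta_{\rm det}$ and $\beta_{\rm rand}$ as lower bounds in every dimension for oracles of polylogarithmic precision (Theorem 3.3). We store each bit in an oscillating density, so that a simplex detects only $O(1)$ bits, however many caps it cuts.

Finally, we give algorithms that attain both exponents for any number of sites and any density (Theorem 4.5). Since $\beta_{\rm rand}<2$, the randomized algorithm improves on the sampling rate in every dimension.

## 2 Hiding Mass from a Simplex Oracle

We first define the model and then reduce a counting problem to robust OT. Constants may depend on $d$, and $\varepsilon$ is sufficiently small.

**Plans and weights.** The distribution $\mu$ has a density, and both distributions are supported in $Q=[-3,3]^d$. We take $\lambda\le\Lambda:=36d+1$, which exceeds every cost by at least $1$. A *plan* $\tau$ consists of measures $\tau_b$ with $\sum_b\tau_b\le\mu$ and masses $|\tau_b|\le\nu_b$. Write
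$$|\tau|=\sum_b|\tau_b|,\qquad \mathrm{cost}(\tau)=\sum_b\int c(x,b)\,d\tau_b,\qquad w_\lambda(\tau)=\mathrm{cost}(\tau)+\lambda(1-|\tau|).$$
For weights $y\in Y:=[0,\lambda]^B$, define
$$u_y(x)=\min_b\,(c(x,b)-y_b),\qquad F(y)=\int u_y^-\,d\mu-\langle\nu,y\rangle,$$
where $t^\pm=\max\{\pm t,0\}$. Linear programming duality gives $\min w_\lambda=-\min_YF$ (see [3, Appendix C]). We consider three tasks:

- **Robust plan:** find $\tau$ with $w_\lambda(\tau)\le\min w_\lambda+\varepsilon$. Such a plan is *$\varepsilon$-close*.
- **Partial plan:** find $\tau$ with $|\tau|\ge\alpha-\varepsilon$ and cost at most $C(\alpha)+\varepsilon$, where $C(\alpha)$ is the least cost of moving mass $\alpha$.
- **Weights:** find $y\in Y$ with $F(y)\le\min F+\varepsilon$.

**The model.** The algorithm knows $\nu$ and may query $\mu(T)$ for any simplex $T$. The oracle is either *exact*, or *$L$-bit*, meaning that it may err by $2^{-L}$. Computation between queries is unrestricted. Randomized algorithms must succeed with probability $2/3$.

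A plan is output as a finite list of *shipments* $(\varphi,b,m)$. Each sends $m$ units to $b$, drawn from the Borel set $\varphi$ in proportion to $\mu$. The sets may be curved and may overlap. This includes the proportional representation of plans in [1].

**Packets.** Let $K\equiv1\pmod 4$ and $h>0$ satisfy $(2K+1)h\le1/5$. Define the layers
$$S_k=\{x:1+2kh\le\|x\|^2\le1+(2k+1)h\},\qquad 0\le k\le K.$$
A *packet* is a signed density
$$\psi=2^{-K}\sum_{k=0}^K(-1)^k\binom Kk\pi_k,$$
where $\pi_k$ is a probability density on $S_k$. It has total mass zero, and $|\psi|$ is a probability density. Put
$$I=\{\|x\|^2\le1+Kh\},\qquad E=\{\|x\|^2\ge1+(K+1)h\}.$$
Then $|\psi|(I)=|\psi|(E)=1/2$, and
$$\psi(I)=a:=2^{-K}\binom{K-1}{(K-1)/2}=\Theta(K^{-1/2}).$$

Packets $\psi_1,\dots,\psi_N$ encode a string $s\in\{\pm1\}^N$ as the distribution
$$\mu_s=\mu_0+\frac1{2N}\sum_js_j\psi_j,\qquad\text{where }\mu_0=\frac1N\sum_j|\psi_j|.$$
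Observe that
$$\tfrac12\mu_0\le\mu_s\le\tfrac32\mu_0,\qquad \mu_s(I)=\frac12+\frac a{2N}\sum_js_j.\tag{1}$$
We place sites of mass $1/2$ at $b_1=0$ and $b_2=(3,0,\dots,0)$, and set $\lambda=2$ and $\alpha=1/2$. An optimal plan fills $b_1$ with the innermost half of $\mu_s$. Whether it uses $E$ depends on the majority of the bits.

The packets are *$(\kappa,\zeta)$-hidden* if, for every simplex $T$, at most $\kappa$ indices $j$ have $|\psi_j(T)|>\zeta$.

**Lemma 2.1.** *There is a constant $c_0>0$ with the following property. Suppose $N$ packets are $(\kappa,\zeta)$-hidden and the oracle may err by $\zeta$. Each of the three tasks requires $\Omega(N/\kappa)$ deterministic queries if $\varepsilon\le c_0ah$, and $\Omega(N/\kappa)$ randomized queries if $\varepsilon\le c_0ah/\sqrt N$.*

For exact oracles, we use packets so small that few of them meet any hyperplane.

**Lemma 2.2.** *Let $K=1$. For $d=2$ and $h=N^{-2}$, there are $N$ packets that are $(6,0)$-hidden. For $d\ge3$ and $h=N^{-1}$, there are $N$ packets that are $(O(\log N),0)$-hidden.*

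Both lemmas are proved in Appendix A. Taking $N$ as large as Lemma 2.1 allows gives the following theorem.

**Theorem 2.3.** *With an exact oracle and $n=2$, each of the three tasks requires the following numbers of queries.*

| | Deterministic | Randomized |
|---|---|---|
| $d=2$ | $\Omega(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-2/5})$ |
| $d\ge3$ | $\Omega(\varepsilon^{-1}/\log\varepsilon^{-1})$ | $\Omega(\varepsilon^{-2/3}/\log\varepsilon^{-1})$ |

Smoothness does not restore a logarithmic bound. In the plane, take each $\pi_k$ to be a smooth bump of radius $\Theta(h)$, and replace $\mu_s$ by $(1-h^{r+2})\mu^*+h^{r+2}\mu_s$. Here $\mu^*$ is a fixed smooth density with half of its mass in $\{\|x\|^2\le1/2\}$ and half in $\{1.3\le\|x\|^2\le1.5\}$. These densities have bounded $C^r$ norm. The proof of Lemma 2.1 applies with $a$ replaced by $ah^{r+2}$, so $\varepsilon^{-\Omega(1)}$ queries are still needed for every fixed $r$.

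## 3 A Tight Lower Bound in Higher Dimensions

To reach the exponents $\beta_{\rm det}$ and $\beta_{\rm rand}$, we need about $h^{-(d-1)/2}$ packets. For $d\ge4$, a hyperplane will then cut many of them. We make the resulting integrals cancel, using packets with the parabolic scaling of curvelets [4].

**Wide packets.** Put $\rho=\sqrt{38Kh}$ and assume $\rho\le1/10$. For a unit vector $v$, let $x^\perp$ be the component of $x$ orthogonal to $v$. Define
$$\chi(x)=\|x\|^{2-d}\left[\Big(1-\frac{\|x^\perp\|^2}{\rho^2\|x\|^2}\Big)^+\right]^K$$
when $\langle x,v\rangle>0$, and $\chi(x)=0$ otherwise. In polar coordinates, $W=\int_{S_k}\chi$ equals $h/2$ times an angular integral that does not depend on $k$. The angular factor is at least $1/2$ on a cap of radius $\rho/\sqrt{2K}$, so $W=\Omega(h^{(d+1)/2})$.

Let $\psi_v$ be the packet with $\pi_k=\chi\mathbf 1_{S_k}/W$. It is supported in the ball $U$ of radius $2\rho$ about $v$. Its integral along any line that is not nearly tangent to the sphere is very small.

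**Lemma 3.1.** *If a line has unit direction $\xi$ with $\langle v,\xi\rangle\ge4\rho$, then the integral of $\psi_v$ along it is $O(2^{-K}h^{-d/2})$ in absolute value.*

**Critical points.** Write a simplex as $T=\bigcap_{i=0}^d\{\ell_i\ge0\}$, with each $\ell_i$ affine. For $J\subsetneq\{0,\dots,d\}$, let $A_J=\{x:\ell_i(x)=0\text{ for all }i\in J\}$, and let $p_J$ be the point of $A_J$ nearest the origin. We call the points $p_J$ the *critical points* of $T$. A simplex detects only the packets near them.

**Lemma 3.2.** *If every critical point of $T$ is at distance at least $8\rho$ from $v$, then $|\psi_v(T)|=O(2^{-K}h^{-d/2})$. The constant does not depend on the shape of $T$.*

The proofs are in Appendix B.

**Theorem 3.3.** *Let $d\ge2$ and $L\ge\log_2(1/\varepsilon)$. With an $L$-bit oracle and $n=2$, each of the three tasks requires $\Omega((\varepsilon L^{3/2})^{-\beta_{\rm det}})$ deterministic queries and $\Omega((\varepsilon L^{3/2})^{-\beta_{\rm rand}})$ randomized queries.*

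*Proof.* Choose $N=\Theta(\rho^{-(d-1)})$ unit vectors at mutual distance at least $16\rho$. Each critical point is closer than $8\rho$ to at most one of them. Let $K=\Theta(L)$, with a sufficiently large constant. By Lemma 3.2, the corresponding packets are $(2^{d+1},2^{-L})$-hidden whenever $h\ge\varepsilon$.

We have $ah=\Theta(\rho^2L^{-3/2})$. The two conditions of Lemma 2.1, each of which implies $h\ge\varepsilon$, therefore hold for suitable
$$\rho=\Theta\big((\varepsilon L^{3/2})^{1/2}\big)\qquad\text{and}\qquad\rho=\Theta\big((\varepsilon L^{3/2})^{2/(d+3)}\big),$$
respectively. The bound $\Omega(N)$ is the one claimed. If this $\rho$ exceeds a small constant, the claimed bound is $O(1)$ and follows from Theorem 2.3. $\square$

## 4 Matching Algorithms for Robust and Partial Transport

In this section, $\tilde O$ hides factors of $(n\log\varepsilon^{-1})^{O(d)}$. We obtain error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$. The algorithm has a parameter $\delta\in[\varepsilon,1]$. It treats curvature down to scale $\delta$ with polytopes and treats finer scales by sampling. Proofs of the lemmas are in Appendix C.

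### 4.1 Our Geometric Framework

**A polyhedral cost.** Let $g$ be the piecewise linear interpolant of $t^2$ on a grid of side $\Theta(\sqrt\delta)$, and set
$$\tilde c(x,b)=\sum_ig(x_i)-2\langle x,b\rangle+\|b\|^2.$$
Choose the side so that $0\le\tilde c-c\le\delta$. This difference does not depend on $b$, so the two costs have the same Laguerre cells. Define $\tilde F$ by using $\tilde c$ in the definition of $F$.

**Lemma 4.1.** *For a convex polytope $P\subseteq Q$ with $m$ facets, the set $\{x\in P:t<\tilde c(x,b)\le t'\}$ is, up to a null set, a disjoint union of $m^{O(d)}\delta^{-(d-1)/2}$ simplices.*

The function $F$ may be very flat, so an approximate minimizer of $\tilde F$ need not be close to an exact minimizer of $F$. It is, however, close to an equally good approximate minimizer. The next lemma is related to the $O(n\delta)$ bound on weight changes in [1], and its proof uses an exchange argument from discrete convex analysis [9].

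**Lemma 4.2.** *For every $y^0\in Y$, there is a $y\in Y$ with $\|y-y^0\|_\infty\le n\delta$ and*
$$F(y)-\min F\le\tilde F(y^0)-\min\tilde F.$$

**Sampling.** Fix a quadtree on $Q$ with leaves of side $\Theta(\varepsilon)$, and let $\bar x$ be the center of the leaf containing $x$. Suppose $Z$ is a disjoint union of simplices of known masses. We can sample $\bar x$, for $x\sim\mu(\cdot\mid Z)$, with $O(\log\varepsilon^{-1})$ queries. We choose a simplex by mass, and then descend the tree, choosing each child by its mass within that simplex. This is the telescoping sampling described in [6].

**Slacks and zones.** Fix $y\in Y$, and write $u=u_y$ and $r_b=c(\cdot,b)-y_b-u\ge0$.

**Lemma 4.3.** *For every plan $\tau$, with $\sigma=\sum_b\tau_b$,*
$$w_\lambda(\tau)+F(y)=\sum_b\int r_b\,d\tau_b+\int u^+d\sigma+\int u^-d(\mu-\sigma)+\sum_b(\lambda-y_b)(\nu_b-|\tau_b|).$$

All four terms are nonnegative, so it is enough to approximate each within a constant factor. Cut $Q$ by the $O(n^2\log\varepsilon^{-1})$ hyperplanes
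$$(c(x,b)-y_b)-(c(x,b')-y_{b'})\in\{0,\varepsilon,2\varepsilon,4\varepsilon,\dots\}.$$
In each resulting cell, one site $b^*$ attains the minimum defining $u$. Cut the cell further at the levels $\pm2\delta,\pm4\delta,\pm8\delta,\dots$ of $\tilde c(\cdot,b^*)-y_{b^*}$. We call the $\tilde O(1)$ pieces *zones*.

On a zone $Z$, the number $r_{Zb}:=\sup_Zr_b$ is at most $2r_b+\varepsilon$. A zone between the levels $-2\delta$ and $2\delta$ is *central*, and there $|u|\le3\delta$. On every other zone, $u$ has constant sign and $\sup|u|\le4\inf|u|$.

Let $\mathbb E_Z$ denote expectation under $\mu(\cdot\mid Z)$. A function $f:Z\to[0,1]$ specifies which part of the mass of $Z$ is shipped. Define
$$\mathrm{slack}(f)=\mathbb E_Z[u^+f+u^-(1-f)],\qquad H_Z(\theta)=\min\{\mathrm{slack}(f):\mathbb E_Zf=\theta\}.$$

**Lemma 4.4.** *For each zone $Z$ of known positive mass, one can compute a convex function $\hat H_Z\le4H_Z+O(\varepsilon)$ with the following property. For every $\theta\in[0,1]$, one can specify at most two regions, and amounts to draw from them, whose combined density $f$ relative to $\mu$ satisfies*
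$$0\le f\le\mathbf 1_Z,\qquad\mathbb E_Zf=\theta,\qquad\mathrm{slack}(f)\le\hat H_Z(\theta)+O(\varepsilon).$$
*This takes $O((\delta/\varepsilon)^2\log(2/q))$ samples and fails with probability at most $q$. If $\delta=\varepsilon$, no samples are needed.*

### 4.2 Our Algorithm

We use two results from convex optimization.

- For any bounded vector field $V$ on $Y$, the ellipsoid method with certificates [11] makes $\mathrm{poly}(n)\log\varepsilon^{-1}$ evaluations. It returns points $y^t$ and convex coefficients $\omega_t$ with $\sum_t\omega_t\langle V(y^t),y^t-y\rangle\le\varepsilon$ for all $y\in Y$.
- On a convex set of diameter $D$, with stochastic subgradients of norm $O(1)$, $k$ steps of averaged projected descent give error $O(D\sqrt{\log(2/q)/k})$ with probability at least $1-q$ [10].

The algorithm has three steps.

1. *Coarse weights:* Run the ellipsoid method on the subgradient field of $\tilde F$, and set $y^0=\sum_t\omega_ty^t$. Coordinate $b$ of this field is the mass of the Laguerre cell of $b$ within $\{\tilde c(\cdot,b)\le y_b\}$, minus $\nu_b$.

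2. *Refining the weights:* If $\delta=\varepsilon$, set $y=y^0$. Otherwise, obtain $y$ by $\tilde O((\delta/\varepsilon)^2)$ steps of stochastic descent for $F$, using rounded samples $\bar x$, on the box $\{y\in Y:\|y-y^0\|_\infty\le n\delta\}$.

3. *Recovering a plan:* Measure the zones of $y$ and ignore those of mass zero. Choose $t_{Zb}\ge0$, subject to $\sum_Zt_{Zb}\le\nu_b$ and $\theta_Z:=\sum_bt_{Zb}/\mu(Z)\le1$, to minimize within $\varepsilon$ the convex function
$$\sum_{Z,b}r_{Zb}t_{Zb}+\sum_Z\mu(Z)\hat H_Z(\theta_Z)+\sum_b(\lambda-y_b)\Big(\nu_b-\sum_Zt_{Zb}\Big).\tag{2}$$
Draw the fraction $\theta_Z$ from each zone by Lemma 4.4, and divide it among the sites in proportion to $t_{Zb}$.

### 4.3 Analysis

**Correctness.** By convexity, step 1 gives $\tilde F(y^0)\le\min\tilde F+\varepsilon$. If $\delta=\varepsilon$, then $|F-\tilde F|\le\varepsilon$. Otherwise, Lemma 4.2 shows that the box in step 2 contains an $\varepsilon$-minimizer of $F$. This box has diameter $O(n^{3/2}\delta)$, the stochastic subgradients have norm at most $2$, and rounding the samples changes $F$ by $O(\varepsilon)$. In both cases, $F(y)\le\min F+O(\varepsilon)$.

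For an optimal plan $\tau^*$, the right side of Lemma 4.3 is therefore $O(\varepsilon)$. At the feasible point $t_{Zb}=\tau_b^*(Z)$, the objective (2) is at most four times this quantity, plus $O(\varepsilon)$. So the minimum of (2) is $O(\varepsilon)$. Lemmas 4.3 and 4.4 now show that the output satisfies $w_\lambda(\tau)+F(y)=O(\varepsilon)$. Since $-F(y)\le\min w_\lambda$, it is $O(\varepsilon)$-close.

**Efficiency.** Steps 1 and 3 measure $\tilde O(1)$ sets of the form in Lemma 4.1. Including the samples, and allowing total failure probability $\varepsilon$, the number of queries is
$$\tilde O\big(\delta^{-(d-1)/2}+(\delta/\varepsilon)^2\big).$$
We take $\delta=\varepsilon$ for the deterministic algorithm and $\delta=\varepsilon^{4/(d+3)}$ for the randomized one.

**Partial transport.** We use the binary search of [3, Section 3]. An $\varepsilon$-close plan for $\lambda=\Lambda$ has mass at least $1-\varepsilon$. If its mass is below $\alpha$, then its cost is at most $C(\alpha)+\varepsilon$, and we return it. Otherwise, start with the empty plan at $\lambda=0$ and bisect, keeping plans with $|\tau_-|\le\alpha\le|\tau_+|$, until their parameters satisfy $\lambda_+-\lambda_-\le\varepsilon$. Both plans are then $2\varepsilon$-close for $\lambda_+$. Their mixture of mass $\alpha$ has cost at most $C(\alpha)+2\varepsilon$.

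**Precision.** Every mass that we use is a sum of $\mathrm{poly}(n/\varepsilon)$ answers. Thus $O(\log(n/\varepsilon))$ bits reduce its error $\zeta$ below any fixed power of $\varepsilon/n$. Step 1 loses $O(n\zeta)$. If there are $R$ zones, we ship nothing from those of reported mass below $\varepsilon/R$. For the others, we use lower estimates of their masses within a factor $1-\varepsilon$. This preserves feasibility and costs $O(\varepsilon)$.

When sampling from $Z$, a node of mass $m$ is reached with probability $m/\mu(Z)$, and its choice of child changes by $O(\zeta/m)$ in total variation. Summing over the polynomially many nodes and samples, all samples can be coupled with exact ones except with probability $\varepsilon$. We have proved the following.

**Theorem 4.5.** *For any density $\mu$ and any $n$ sites in $Q$, each of the three tasks can be solved with $\tilde O(\varepsilon^{-\beta_{\rm det}})$ queries deterministically, and with $\tilde O(\varepsilon^{-\beta_{\rm rand}})$ queries by a randomized algorithm. An $O(\log(n/\varepsilon))$-bit oracle suffices.*

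## 5 Discussion

For a fixed number $n\ge 2$ of sites, our bounds determine the dependence on $\varepsilon$ up to logarithmic factors, in every dimension for oracles of polylogarithmic precision and in dimensions two and three for exact oracles. We have not closed the gap for exact oracles when $d\ge4$. There the lower exponents are $1$ and $2/3$, because our proof does not exclude an algorithm that exploits the exponentially small remainders in Lemma 3.2. We have also made no attempt to optimize the dependence on $n$.

## A Missing Proofs from Section 2

*Proof of Lemma 2.1.* Given access to the bits of $s$, answer a query $T$ by evaluating $\mu_s(T)$ without the terms for which $|\psi_j(T)|\le\zeta$. This reads at most $\kappa$ bits and errs by at most $\zeta$.

Suppose $|\sum_js_j|\ge D$. Put $\gamma=aD/(2N)$ and assume $\varepsilon\le\gamma h/60$. By (1), we are in one of two cases:
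$$(+)\quad\mu_s(I)\ge\tfrac12+\gamma,\qquad\qquad(-)\quad\mu_s(I)\le\tfrac12-\gamma.$$
We show that a solution to any of the tasks identifies the case. On the support of $\mu_s$, we have $c(x,b_1)\le3/2$ and $c(x,b_2)>2=\lambda$.

*Plans.* An optimal robust plan fills $b_1$ and does not use $b_2$, so $\min w_\lambda=C(1/2)+1$. A solution to the partial task is therefore a $3\varepsilon$-close robust plan, and it suffices to consider such plans.

Delete the shipments to $b_2$, which can only improve the plan, and let $\sigma$ be the measure sent to $b_1$. Adding mass to $\sigma$ saves at least $1/2$ per unit, so $|\sigma|\ge1/2-6\varepsilon$. In case $(-)$, it follows that
$$\sigma(E)\ge\gamma-6\varepsilon\ge0.9\gamma.$$
In case $(+)$, all of $\sigma|_E$ can be replaced by unused mass in $I$, saving at least $h$ per unit. Hence
$$\sigma(E)\le3\varepsilon/h\le0.05\gamma.$$
From the shipments $(\varphi_i,b_1,m_i)$, compute $\sum_im_i\,\mu_0(E\mid\varphi_i)$. This needs no knowledge of $s$, and by (1) it is within a factor $3$ of $\sigma(E)$. It is thus at least $0.3\gamma$ in case $(-)$ and at most $0.15\gamma$ in case $(+)$.

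*Weights.* On $Y$, we have
$$F(y)=\int(y_1-\|x\|^2)^+d\mu_s-\tfrac12(y_1+y_2).$$
Let $r=1+Kh$. In case $(+)$, the slope in $y_1$ is at least $\gamma$ for $y_1\ge r$, so an $\varepsilon$-minimizer has $y_1\le r+h/60$. In case $(-)$, the slope is at most $-\gamma$ for $y_1\le r+h$, so $y_1\ge r+59h/60$.

*Counting.* It remains to recall why finding the sign of $\sum_js_j$ takes $\Omega(N)$ reads. For deterministic algorithms, take $D=N/2$ and answer alternately $+1$ and $-1$. Until $N/2-1$ bits have been read, both cases remain possible.

For randomized algorithms, take $D=\sqrt N$, and draw independent bits with common mean $5/\sqrt N$ or $-5/\sqrt N$. By Chebyshev's inequality, the corresponding case holds with probability at least $15/16$. The algorithm therefore identifies the mean with probability at least $5/8$. Each new bit contributes $O(1/N)$ to the relative entropy between the two distributions of transcripts. Pinsker's inequality forces $\Omega(N)$ reads.

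Both choices of $D$ are covered by $c_0=1/240$. $\square$

*Proof of Lemma 2.2.* Given unit vectors $v_j$, choose the two densities of $\psi_j$ inside the ball of radius $2h$ about $v_j$. If no facet hyperplane of $T$ meets this ball, then the ball lies inside or outside $T$, and $\psi_j(T)=0$.

For $d=2$, use the vertices of a regular $N$-gon. Any three form a triangle with sides at least $4/N$ and circumradius $1$. Each altitude is half the product of two sides, so the triangle has width at least $8/N^2>4h$. Hence a line meets at most two of the balls, and we may take $\kappa=6$.

For $d\ge3$, choose the $v_j$ independently and uniformly. A coordinate of a uniform unit vector has bounded density, so a slab of half-width $3h$ contains $O(Nh)=O(1)$ centers in expectation. There is a family of $N^{O(d)}$ such slabs that covers, with a single member, the intersection of the sphere with any slab of half-width $2h$. By Chernoff's bound and a union bound, for some choice of centers every member contains $O(\log N)$ of them. $\square$

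## B Missing Proofs from Section 3

*Proof of Lemma 3.1.* Write the line as $x_0+t\xi$ with $x_0\perp\xi$, and assume that it meets the support of $\psi_v$. On $U$, we have $t=\langle x,\xi\rangle\ge2\rho$. We may therefore substitute $z=t^2$, so that $\|x\|^2=\|x_0\|^2+z$. Put
$$z_0=1-\|x_0\|^2,\qquad\Phi(z)=\frac{\chi(x_0+\sqrt z\,\xi)}{2\sqrt z}.$$
The integral equals
$$\frac{2^{-K}}W\int_{z_0}^{z_0+h}\sum_{k=0}^K(-1)^k\binom Kk\Phi(z+2kh)\,dz.\tag{3}$$
The interval $[z_0,z_0+(2K+1)h]$ has length at most $\rho^2$ and contains a point that is at least $4\rho^2$. So $z\ge3\rho^2$ throughout it.

On this interval, $\Phi$ has a Lipschitz $(K-1)$st derivative. Where $\Phi$ is nonzero, it equals $P^KR$, with
$$P(z)=1-\frac{\|x_0^\perp+\sqrt z\,\xi^\perp\|^2}{\rho^2(\|x_0\|^2+z)},\qquad R(z)=\frac{(\|x_0\|^2+z)^{1-d/2}}{2\sqrt z}.$$
Fix such a point $z$, and continue $P$ and $R$ analytically to the complex disk $|z'-z|\le\rho^2$, reading the squared norm as a sum of squares. On this disk,
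$$|\sqrt{z'}-\sqrt z|\le\rho,\qquad\big|\|x_0\|^2+z'\big|\ge\tfrac12.$$
Since $\|x_0^\perp+\sqrt z\,\xi^\perp\|\le2\rho$, the numerator in $P$ has modulus at most $9\rho^2$. Thus $|P|\le19$ and $|R|=O(1/\rho)$. Cauchy's estimate gives, almost everywhere on the interval,
$$|\Phi^{(K)}|\le O(1/\rho)\,K!\,(19/\rho^2)^K.$$
The sum in (3) is a $K$th difference with step $2h$, so its absolute value is at most
$$(2h)^K\|\Phi^{(K)}\|_\infty\le O(1/\rho)\,(38Kh/\rho^2)^K=O(1/\rho).$$
Hence (3) is $O(2^{-K}h/(W\rho))=O(2^{-K}h^{-d/2})$. $\square$

*Proof of Lemma 3.2.* Put $\iota_i=\mathbf 1[\ell_i\ge0]$ and $\iota_J=\prod_{i\in J}\iota_i$. For the full index set, $\iota_J=\mathbf 1_T$ and we set $A_J=\emptyset$. We first eliminate the products whose flats miss $U$, using a relation of Varchenko and Gelfand [13].

Suppose $A_J\cap U=\emptyset$. The image of $U$ under $(\ell_i)_{i\in J}$ is convex and omits the origin. It lies in a closed halfspace through the origin, and so it misses an open orthant. Consequently, some product with one factor $\iota_i$ or $1-\iota_i$ for each $i\in J$ vanishes almost everywhere on $U$. Expanding this product expresses $\iota_J$ as a signed sum of products over proper subsets of $J$. By induction, almost everywhere on $U$,
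$$\mathbf 1_T=\sum_{J:\,A_J\cap U\ne\emptyset}m_J\,\iota_J,\qquad\sum_J|m_J|=O(1).$$

Fix a set $J$ in this sum and a point $x\in A_J\cap U$. Let $\xi=(x-p_J)/\|x-p_J\|$. This vector is parallel to $A_J$, and hence orthogonal to $p_J$. Therefore
$$\langle v,\xi\rangle\ge\langle x,\xi\rangle-2\rho=\|x-p_J\|-2\rho\ge4\rho.$$
The function $\iota_J$ is constant on lines of direction $\xi$. Integrating Lemma 3.1 over those lines that meet $U$ gives $|\int\iota_J\psi_v|=O(2^{-K}h^{-d/2})$. Summing over $J$ completes the proof. $\square$

## C Missing Proofs from Section 4

*Proof of Lemma 4.1.* The sublevel sets of $\tilde c(\cdot,b)$ at $t$ and $t'$ are convex, so their boundaries meet $O(\delta^{-(d-1)/2})$ grid boxes of $Q$. In each such box, $\tilde c(\cdot,b)$ is affine, and the required set is a polytope with $m+O(d)$ facets. Every other box lies entirely inside or outside $\{t<\tilde c(\cdot,b)\le t'\}$.

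In each of the $O(\delta^{-(d-1)/2})$ columns of the grid, merge consecutive inside boxes. Every run ends at a boundary box or at the end of a column, so there are $O(\delta^{-(d-1)/2})$ runs. Intersect each run with $P$, and triangulate all the resulting polytopes. $\square$

*Proof of Lemma 4.2.* Add an index $0$ whose weight and costs are zero. At a fixed point $x$, write $c_j$ and $\tilde c_j$ for the costs. The integrands of $F$ and $\tilde F$ are then $\max_j(y_j-c_j)$ and $\max_j(y_j-\tilde c_j)$.

Let $y^*$ minimize $F$, and put $z=y^*-y^0$. Sort the $n+1$ coordinates of $z$. Define $p$ by shortening every gap between consecutive coordinates to $\delta$ if it is longer, keeping $p_0=0$. Put $q=z-p$. Both $p_j$ and $q_j$ lie between $0$ and $z_j$, so $y^0+p$ and $y^0+q$ belong to $Y$. Moreover,
$$\|p\|_\infty\le n\delta,\qquad\text{and}\qquad q_k>q_j\ \Longrightarrow\ p_k\ge p_j+\delta.$$

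We claim that, for all $j$ and $k$,
$$(y_j^0+p_j-c_j)+(y_k^0+q_k-\tilde c_k)\le\max_i(y_i^*-c_i)+\max_i(y_i^0-\tilde c_i).$$
If $q_k\le q_j$, choose $j$ in the first maximum and $k$ in the second. Otherwise, choose $k$ in the first and $j$ in the second. The resulting sum exceeds the left side by
$$(p_k-p_j)+(\tilde c_k-c_k)-(\tilde c_j-c_j)\ge0.$$
Now maximize over $j,k$ and integrate. The linear terms agree because $p+q=z$, and we get
$$F(y^0+p)+\tilde F(y^0+q)\le F(y^*)+\tilde F(y^0).$$
Thus $y=y^0+p$ has the required properties. $\square$

*Proof of Lemma 4.3.* Substitute $c(\cdot,b)=r_b+u^+-u^-+y_b$ and $1-|\tau|=\sum_b(\nu_b-|\tau_b|)$ into $w_\lambda(\tau)$, and add $F(y)$. $\square$

*Proof of Lemma 4.4.* If $Z$ is not central, draw $\theta\mu(Z)$ from all of $Z$, and set
$$\hat H_Z(\theta)=\theta\sup_Zu^++(1-\theta)\sup_Zu^-\le4H_Z(\theta).$$
If $Z$ is central and $\delta=\varepsilon$, draw in the same way and set $\hat H_Z=0$.

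In the remaining case, put $\eta=\varepsilon/\delta$ and $\bar u(x)=u(\bar x)$. Since $u$ is $O(1)$-Lipschitz, we have $|\bar u-u|=O(\varepsilon)$ and $|\bar u|=O(\delta)$ on $Z$. Let $G$ be the distribution function of $\bar u$ under $\mu(\cdot\mid Z)$, and let $\hat G$ be its empirical version. By the Dvoretzky–Kiefer–Wolfowitz inequality, the stated number of samples gives $\|G-\hat G\|_\infty\le\eta$ with probability at least $1-q$. Define
$$H_G(\theta)=\int_0^\theta(G^{-1})^++\int_\theta^1(G^{-1})^-,\qquad\hat H_Z=H_{\hat G}.$$
It is optimal to ship the lowest values first, so $H_Z=H_G+O(\varepsilon)$. Also,
$$|H_G-H_{\hat G}|\le\|G^{-1}-\hat G^{-1}\|_1=\|G-\hat G\|_1=O(\delta\eta)=O(\varepsilon).$$
The derivative of $\hat H_Z$ is $\hat G^{-1}$. Hence $\hat H_Z$ is convex, $O(\delta)$-Lipschitz, and affine between consecutive values of $\hat G$.

Let $z_1<\dots<z_m$ be the distinct sampled values, and put $z_0=-\infty$ and $z_{m+1}=\infty$. Set $\theta_k=(\hat G(z_k)-\eta)^+$ for $k\le m$, and $\theta_{m+1}=1$. Then
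$$G(z_k)-2\eta\le\theta_k\le G(z_k).$$
It is therefore feasible to draw $\theta_k\mu(Z)$ from $Z\cap\{\bar u\le z_k\}$. The resulting density $f_k$ differs from the indicator of this region by at most $2\eta$ in mean, so
$$\mathrm{slack}(f_k)=H_G(G(z_k))+O(\varepsilon)=\hat H_Z(\hat G(z_k))+O(\varepsilon).$$

Given $\theta$, write $\theta=\omega\theta_k+(1-\omega)\theta_{k+1}$ with $\omega\in[0,1]$, and take $f=\omega f_k+(1-\omega)f_{k+1}$. Then $0\le f\le\mathbf 1_Z$ and $\mathbb E_Zf=\theta$. Its slack is $\hat H_Z(\theta')+O(\varepsilon)$, where
$$\theta'=\omega\hat G(z_k)+(1-\omega)\hat G(z_{k+1}).$$
Since $|\theta'-\theta|\le\eta$, this is $\hat H_Z(\theta)+O(\varepsilon)$. $\square$
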